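# Observability under Every Wiring with Prescribed Out-degrees: Decidable with One Direction per Zero, Undecidable with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou's out-degree test certifies observability of a networked system, whatever its size and wiring, when certain $p\times p$ matrices attached to the subsystem zeros are definite with a common sign. Here $p$ is the number of independent directions of a zero. This paper determines for which $p$ such a test can be made exact. Subsystems are assumed to have rational parameters and small internal feedthrough, and to satisfy a full column normal rank condition. When $p\le1$, an algorithm decides whether all networks built from finitely many given subsystem types are observable. When $p=2$ is allowed, no algorithm does. This holds for seven types of fixed dimensions, six of which never change, and with every test matrix equal to zero. The same threshold holds for controllability, among subsystems satisfying the non-strict form of the corresponding test.

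## I. Introduction

A large networked system is often assembled from many copies of a few kinds of subsystems, and its size and connections may be unknown when these subsystems are designed. Conditions that can be checked on the subsystems alone are therefore attractive. As such conditions are usually only sufficient, it is natural to ask how much of their conservatism can be removed.

For one given network, observability and controllability are well understood. Necessary and sufficient conditions based on subsystem zeros are derived in [1], and their rank assumption is removed in [3]. These conditions involve the connection matrix. The influence of a degree sequence on structural controllability is studied in [4]. The work closest to this paper is [2], whose Theorems 1 and 2 use only the parameters and out-degrees of each subsystem. They ask for strict definiteness of a $p\times p$ matrix at each transmission zero, where $p$ is the dimension of the associated null space. The small size of this matrix is their main attraction.

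Those tests do not depend on the number of copies of a subsystem, or on how the copies are wired. The best possible test of this kind would accept a list of subsystems exactly when every network built from it is observable. We show that this test is computable for $p\le1$ and is not computable for $p=2$, under the assumptions of Section II. Undecidability already occurs when the strict inequalities of [2] are replaced by equalities. An arbitrarily small change of connection strength turns each of our examples into one that [2] certifies.

The positive result reduces the problem to a homogeneous linear equation over a polynomial semiring, for which we use the algorithm of Dong [6], built on work of Einsiedler, Mouat and Tuncel [5]. The negative result is the main contribution. It starts from Hilbert's tenth problem over the integers [7], which has previously been applied to constrained reachability of linear systems [8]. The difficulty here is that any output may be wired to any input, while all unknowns of an equation must be carried by the ratio of just two signals. We store them in the 2-adic orders of the norms of shifts of this ratio. Classical arguments of J. Robinson [9], Fréchet, Ostrowski and Artin–Schreier are used, and are identified where they occur.

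Section II states the problem. Section III treats zeros with one direction, and Section IV zeros with two. Section V concludes the paper, and an appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean norm, and $\operatorname{ord}$ for the 2-adic valuation with $\operatorname{ord}2=1$. For a number field $K$ of degree $d$, $O_K$ is its ring of integers, $\operatorname{Nm}$ is its norm to $\mathbb Q$, and
$$w(\alpha)=\operatorname{ord}(\operatorname{Nm}\alpha)/d,\qquad \alpha\in K^*.$$
A *polynomial function* on $K$ is a polynomial with rational coefficients in the $d$ rational coordinates. An *algebraic set* is the common zero set in $K$ of finitely many such functions. In a group ring, $[\alpha]$ is the basis element belonging to $\alpha$, so that $[\alpha][\beta]=[\alpha\beta]$. We put $[1]=1$ and $[0]=0$.

## II. Problem Formulation and Preliminary Results

As in [1], [2], the $i$-th subsystem and the connections are described by
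$$
\begin{bmatrix}x(t+1,i)\\ z(t,i)\\ y(t,i)\end{bmatrix}
=\begin{bmatrix}A_{\rm TT}(i)&A_{\rm TS}(i)&B_{\rm T}(i)\\ A_{\rm ST}(i)&A_{\rm SS}(i)&B_{\rm S}(i)\\ C_{\rm T}(i)&C_{\rm S}(i)&D(i)\end{bmatrix}
\begin{bmatrix}x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix},
\qquad v(t)=\Phi z(t).\tag{1}
$$
Here $v(t)$ and $z(t)$ stack all internal inputs and outputs, while $u$ and $y$ are external.

A *type* consists of rational matrices as in (1), together with a positive integer $m_j$ for each internal output $z_j$. Put $\Theta=\operatorname{diag}\{\sqrt{m_j}\}$. A *catalogue* is a finite list of types. A *network* over it consists of finitely many copies of types, at least one, and a $0/1$ matrix $\Phi$. Each row of $\Phi$ contains one 1, and the column of $z_j$ contains $m_j$ of them. With $\Theta$ also denoting the block diagonal matrix for the whole network, $\Phi^T\Phi=\Theta^2$.

**Assumption 1:** each type has $\sigma_{\max}(\Theta A_{\rm SS})<1$. ◇

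**Assumption 2:** for each type, $G^{[1]}(\lambda)=C_{\rm S}+C_{\rm T}(\lambda I-A_{\rm TT})^{-1}A_{\rm TS}$ has full column normal rank. ◇

The first assumption makes every network well-posed. The second is that of [2, Theorem 1].

**Problem:** Given a catalogue, decide whether it is *universally observable*, that is, whether every network over it is observable. ◇

A *hidden vector* of a type at $\lambda\in\mathbb C$ is a complex pair $(x,v)$ with
$$(\lambda I-A_{\rm TT})x=A_{\rm TS}v,\qquad C_{\rm T}x+C_{\rm S}v=0.\tag{2}$$
Its internal output is $z=A_{\rm ST}x+A_{\rm SS}v$. We call $\lambda$ a *zero* if (2) has a nonzero solution, and the dimension of the solution space its *number of directions*. By Assumption 2, there are finitely many zeros, and they are computable algebraic numbers. Let $p$ be the largest number of directions over all types and zeros.

**Lemma 1** ([1]; [2, Lemma 3])**.** A well-posed system (1) is unobservable if and only if, for some $\lambda$, its subsystems have hidden vectors at $\lambda$, not all zero, that satisfy $v=\Phi z$. ◇

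On the hidden vectors of a type at a zero, consider the Hermitian form
$$W=\|v\|^2-\|\Theta z\|^2.\tag{3}$$
If the zero is not an eigenvalue of $A_{\rm TT}$, its number of directions is the integer $p(k,s)$ of [2], and $W$ is represented by the matrix $I-\Gamma^H\Theta^2\Gamma$ used there. The values of $W$ sum to zero whenever $v=\Phi z$. This gives the test of [2, Theorem 1]: a catalogue is universally observable if, at each zero, these forms are all positive definite or all negative definite.

Two more known results are needed.

**Lemma 2** (Davis–Putnam–Robinson–Matiyasevich [7])**.** There is a nonconstant $F\in\mathbb Z[a_0,a_1,\dots,a_r]$ such that
$$\mathcal H=\{a_0\in\mathbb N:\ F(a_0,a)=0\text{ for some }a\in\mathbb Z^r\}$$
is recursively enumerable and undecidable. ◇

**Lemma 3** ([6])**.** Given finitely many multivariate Laurent polynomials $h_\tau$ with integer coefficients, it is decidable whether $\sum_\tau f_\tau h_\tau=0$ for some Laurent polynomials $f_\tau$ with nonnegative integer coefficients, not all zero. ◇

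More precisely, Theorems 1.1 and 3.1 of [6] decide whether a finitely generated subsemigroup of $\mathbb Z[X_1^{\pm1},\dots,X_k^{\pm1}]\rtimes\mathbb Z^k$ is a group. Take as generators the $(0,\pm e_i)$ and the $(h_\tau,0)$ with $\tau$ in a nonempty set $S$. They generate a group exactly when there is a solution whose nonzero $f_\tau$ are those with $\tau\in S$.

## III. Signal Balances and Zeros with One Direction

The equation $v=\Phi z$ says that each signal value is received as often as it is sent. Define the *balance* of a hidden vector as
$$\sum_k[v_k]-\sum_jm_j[z_j]\in\mathbb Z[\mathbb C^*].$$
The *excess* of a type is $\dim v-\sum_jm_j$. The excesses in a network sum to zero. If all nonzero excesses in a catalogue have the same sign, the types having them occur in no network, and we delete these types.

**Lemma 4.** After this deletion, a catalogue fails to be universally observable if and only if some nonempty finite list of nonzero hidden vectors, all at the same $\lambda$, has total balance zero. ◇

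With one direction per zero, the balances of a type at that zero are all of the form $[\alpha]h$ for one element $h$. This leads to an exact test.

**Theorem 1.** Under Assumptions 1 and 2, universal observability is decidable for catalogues with $p\le1$ and arbitrary out-degrees. ◇

We next show that balances can be prescribed. Let $K=\mathbb Q(\theta)$ be a totally real field of degree $d$, with $\theta\ne0$, and put
$$\mathcal A=\mathbb Q[K^*/\{\pm1\}].$$
This ring is an integral domain, because the group is abelian and torsion-free.

A *scheme* in $q$ variables is a formal sum $h=\sum_lc_l[\ell_l]$, with integers $c_l$ and $K$-linear forms $\ell_l$ on $K^q$. It takes values in $\mathcal A$. It is *neutral* if $\sum_lc_l=0$ and $\sum_lc_l\ell_l^2=0$ identically. A *relation* among given schemes is a nonempty finite sum of their values at nonzero arguments that vanishes in $\mathcal A$. Repetitions are allowed.

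**Lemma 5.** From a neutral scheme in $q$ variables, one can compute a type with the following properties.

- It has $qd$ states. The vectors $v,z,y$ each have $q+\frac12\sum_l|c_l|$ entries.
- It has $\Theta=I$, $A_{\rm SS}=0$ and $C_{\rm S}=I$. Moreover, $A_{\rm TT}$ is nilpotent and $(A_{\rm TT},C_{\rm T})$ is observable.
- Its zeros are the conjugates of $\theta$. Each has $q$ directions, and $W=0$ at each.

A catalogue of such types, with a common $\theta$, is universally observable if and only if its schemes have no relation. ◇

**Example I.** Take $K=\mathbb Q$ and $h=[\xi]+[7\xi]-2[5\xi]$. This scheme is neutral, so the test of [2] does not apply. Any nonempty sum of its values at nonzero arguments is $h(1)$ times a nonzero element of $\mathcal A$, and cannot vanish. The type is therefore universally observable. If the type of $-h$ is added, two subsystems already form an unobservable network. ◇

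## IV. Zeros with Two Directions

Theorem 1 cannot be extended to $p=2$, even in the equality case of the test of [2].

**Theorem 2.** There is a computable sequence of catalogues $\mathcal L(a_0)$, $a_0\in\mathbb N$, satisfying Assumptions 1 and 2, with the following properties.

1. Each has seven types. Six types, and the dimensions of the seventh, do not depend on $a_0$.
2. Each type has $\Theta=I$, $A_{\rm SS}=0$ and nilpotent $A_{\rm TT}$, and $(A_{\rm TT},C_{\rm T})$ is observable.
3. Every zero is real and nonzero, has at most two directions, and satisfies $I-\Gamma^H\Theta^2\Gamma=0$.
4. $\mathcal L(a_0)$ is universally observable if and only if $a_0\notin\mathcal H$.

In particular, universal observability is undecidable for $p=2$. ◇

The construction rests on three lemmas. The first stores any integer vector in one element of a field.

**Lemma 6.** Let $L_1,\dots,L_J$ be integer linear forms on $\mathbb Z^r$. There are a totally real field $K\ni\sqrt2,\sqrt3$ and an algebraic set $\mathcal X_1\subset K\setminus\{1,\dots,J\}$ such that each $\zeta\in\mathcal X_1$ satisfies
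$$w(\zeta-j)=b+L_j(a),\qquad j=1,\dots,J,\tag{4}$$
for some $b\in\mathbb Z$ and $a\in\mathbb Z^r$. Conversely, each $a\in\mathbb Z^r$ satisfies (4) for some $\zeta\in\mathcal X_1$ and $b\in\mathbb Z$. ◇

The second will be used to exchange signals having the same value of $w$.

**Lemma 7.** In this field there is an algebraic set $\mathcal X_2$, not containing $0$ or $-2$ and invariant under $\zeta\mapsto-\zeta-2$, with two properties.

(a) $w(\zeta+2)=w(\zeta)$ for $\zeta\in\mathcal X_2$.

(b) Let $U$ be a subgroup of $K^*$ containing $(\zeta+2)/\zeta$ for all $\zeta\in\mathcal X_2$. Suppose that $\alpha^k\in U$, with $\alpha\in K^*$ and $k\ge1$, implies $\alpha\in U$. Then $U\supset\ker w$. ◇

By summing squares, write $\mathcal X_i$ as the zero set of a nonnegative polynomial function $\Psi_i$. Fix a positive even integer $n$ not smaller than either degree. Put $\chi(\alpha)=\operatorname{Nm}(\alpha)^n$ and $\nu=nd+1$, so that $\nu$ is odd.

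**Lemma 8.** (a) After multiplying $\Psi_i$ by a positive integer, there is a scheme $P_i=\sum_lc_l[\xi-r_l\eta]$ with $r_l\in O_K$ such that
$$\sum_lc_l=0,\qquad \sum_lc_l\chi(\zeta-r_l)=\Psi_i(\zeta).$$

(b) There is a nonzero $\gamma\in O_K$ with the following property. Let $\mathcal O$ be a ring with $O_K\subset\mathcal O\subset K$, and let $f$ map $\mathcal O$ to a rational vector space. If
$$\sum_{j=0}^{\nu}(-1)^j\binom\nu jf(\xi+j\eta)=0,\qquad f(\gamma\xi)=\chi(\gamma)f(\xi)$$
for all $\xi,\eta\in\mathcal O$, then $f(\xi)=\chi(\xi)f(1)$. ◇

Now take $F$ from Lemma 2. Let $\mu$ be the degree of $2F^2-1$, and let $H$ be its homogenization, so that $H(1,a_0,a)=2F(a_0,a)^2-1$. Expand
$$H(X-1,X^{a_0}-1,\dots,X^{a_r}-1)=\sum_{j=1}^Jc_jX^{b_j+L_j(a)}.$$
The integers $c_j$ and the linear forms $L_j$ are fixed, and $\sum_jc_j=0$. Only the integers $b_j$ depend on $a_0$. Since $(X^k-1)/(X-1)$ takes the value $k$ at $X=1$, every $a\in\mathbb Z^r$ satisfies
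$$\sum_jc_jX^{b_j+L_j(a)}\equiv\big(2F(a_0,a)^2-1\big)(X-1)^\mu \pmod{(X-1)^{\mu+1}}\tag{5}$$
in $\mathbb Z[X^{\pm1}]$.

Apply Lemmas 6–8 to these forms, once and for all. Put $T=[2]$ and
$$
\begin{aligned}
k_1&=([3]-1)([3]-9),& g&=k_2(T-1)^\mu,\\
k_2&=([3]-3^{nd})([3]-9),\qquad& e&=g(T-1).
\end{aligned}
$$
The catalogue $\mathcal L(a_0)$ is obtained through Lemma 5 from the schemes
$$
\begin{aligned}
h_1&=g\,(2[\xi]+2[\eta]-[\xi+\eta]),\\
h_2&=g\,([2]-[3])[\xi],\\
h_3,\ h_4&=\big(e\pm k_1([\gamma]-\chi(\gamma))\big)[\xi],\\
h_5&=k_1\sum_{j=0}^{\nu}(-1)^j\binom\nu j[\xi+j\eta]+e([\xi]+[\eta]),\\
h_6&=k_1P_2+k_2([\xi+2\eta]-[\xi])+e([\xi]+[\eta]),\\
h_7&=k_1P_1+k_2\sum_{j=1}^Jc_jT^{b_j}[\xi-j\eta]+e([\xi]+[\eta]).
\end{aligned}\tag{6}
$$

In a relation, the term $k_1P_1$ confines $\xi/\eta$ to $\mathcal X_1$, where the second term of $h_7$ detects the sign of $2F^2-1$. If this sign is always positive, there is no relation. The other six schemes ensure that one negative value produces a relation. The multiples of $e$ keep these six from forming a relation by themselves.

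**Corollary 1.** The following statements hold.

1. An algorithm that accepts only universally observable catalogues fails to accept infinitely many universally observable $\mathcal L(a_0)$.
2. For $a_0\in\mathcal H$, the size of the smallest unobservable network over $\mathcal L(a_0)$ is bounded by no computable function of $a_0$.
3. The least number of external outputs that must be added to the types of $\mathcal L(a_0)$ to make it universally observable is not computable.
4. Universal observability is undecidable for a single type of fixed dimensions with $p=11$ and $W=0$.

**Proof:** The complement of $\mathcal H$ is not recursively enumerable, which gives 1. A computable bound in 2 would decide $\mathcal H$ by checking finitely many networks. The number in 3 is zero exactly when $a_0\notin\mathcal H$. For 4, apply Lemma 5 to $h_1+\dots+h_7$, written in eleven separate variables. ◇

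**Remark I.** Multiply every $A_{\rm ST}$ in $\mathcal L(a_0)$ by a common factor $\kappa>0$. Then $W=(1-\kappa^2)\|v\|^2$, so the test of [2] certifies every network for each $\kappa\ne1$. At the one remaining value, no algorithm settles the question. ◇

For controllability, transpose the system matrix of each type, and write $\bar v,\bar z$ for the internal signals of a hidden vector of the transposed type. Let $\bar p$ be the corresponding largest number of directions. Theorem 2 of [2] asks that
$$\bar W=\|\Theta^{-1}\bar v\|^2-\|\bar z\|^2$$
be positive definite at every zero.

**Theorem 3.** Consider catalogues that satisfy Assumption 1, whose transposed types satisfy Assumption 2, and whose forms $\bar W$ are all positive semidefinite. Whether every network is controllable is decidable for $\bar p\le1$, with arbitrary out-degrees. It is undecidable for $\bar p=2$, even with $\Theta=I$ and $\bar W=0$. ◇

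## V. Concluding Remarks

Under the stated assumptions, the observability test of [2] can be replaced by an exact algorithm when its matrices are scalars, and cannot when $2\times2$ matrices are allowed. The same holds for the non-strict case of its controllability test.

The subsystems in Theorem 2 have fixed but very large dimensions, and their zeros have large algebraic degree. The case $p=2$ with only rational zeros is not settled here, nor is the case $p=2$ with a single type. The results concern exact parameters and networks of unbounded size. Observability of one given network remains a rank computation.

## Appendix: Proofs of the Technical Results

**Proof of Lemma 4:** If $v=\Phi z$, the balances sum to zero. Necessity follows from Lemma 1 after discarding zero hidden vectors.

Conversely, take one subsystem for each vector of the list, and let $s$ be their total excess. If $s\ne0$, some type has an excess $s'$ of the opposite sign. Repeat the list $|s'|$ times, and add $|s|$ copies of that type carrying the zero vector. The number of internal inputs now equals the number of internal outputs, counted with the multiplicities $m_j$.

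Every nonzero value occurs equally often on both sides, and hence so does zero. A value-preserving bijection defines an admissible $\Phi$ with $v=\Phi z$, and Lemma 1 applies. ◇

**Proof of Theorem 1:** Treat each zero $\lambda$ in turn. For each type $\tau$ having this zero, compute a nonzero hidden vector with algebraic entries, and let $h_\tau$ be its balance. By Lemma 4, we must decide whether
$$\sum_\tau f_\tau h_\tau=0\tag{a.1}$$
for some $f_\tau\in\mathbb N[\mathbb C^*]$, not all zero.

Let $G$ be the group generated by the nonzero internal signals of the chosen vectors. Equation (a.1) splits over the cosets of $G$, so we may require $f_\tau\in\mathbb N[G]$. Let $G_0$ be the finite torsion subgroup of $G$. A nonzero solution projects to a nonzero solution over $G/G_0$. Conversely, lift a solution over $G/G_0$ and multiply it by $\sum_{\omega\in G_0}[\omega]$, which annihilates the kernel of the projection. This gives a solution over $G$.

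The lattice of multiplicative relations among given algebraic numbers is computable [10]. Thus an isomorphism $G/G_0\cong\mathbb Z^k$ is computable, and Lemma 3 finishes the proof. ◇

**Proof of Lemma 5:** Form two matrices $Y,Z$ over $K$, both beginning with the block $I_q$. Append $c_l$ copies of the row $\ell_l$ to $Y$ if $c_l>0$, and $|c_l|$ copies to $Z$ if $c_l<0$. Neutrality says that they have the same size and that $Y^TY=Z^TZ$.

Write $Y=\sum_{k<d}\theta^kY_k$ with rational $Y_k$, and put $\hat Y=[Y_0\ \cdots\ Y_{d-1}]$. Define $\hat Z$ in the same way. Let $\Lambda$ be the Kronecker product of the companion matrix of $\theta$ with $I_q$. Its eigenvalues are the conjugates $\lambda=\sigma(\theta)$, with eigenvectors
$$x=\operatorname{col}\{\xi,\lambda\xi,\dots,\lambda^{d-1}\xi\},\qquad \xi\in\mathbb C^q\setminus\{0\}.$$
For these vectors, $\hat Yx=\sigma(Y)\xi\ne0$ and $\hat Zx=\sigma(Z)\xi$. Hence $(\Lambda,\hat Y)$ is observable, and pole placement over $\mathbb Q$ gives a rational $B$ with $\Lambda-B\hat Y$ nilpotent. Set
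$$A_{\rm TT}=\Lambda-B\hat Y,\quad A_{\rm TS}=B,\quad A_{\rm ST}=\hat Z,\quad C_{\rm T}=-\hat Y,\quad C_{\rm S}=I,$$
with all other matrices zero and all $m_j=1$. Equation (2) becomes $v=\hat Yx$, $\Lambda x=\lambda x$. The listed properties follow, with $W=0$ because $\sigma(Y)$ and $\sigma(Z)$ are real and have equal Gram matrices.

If a network is unobservable, some conjugate of $\operatorname{diag}\{Y(i)\}-\Phi\operatorname{diag}\{Z(i)\}$ has a nonzero kernel. The matrix itself then has a nonzero kernel vector over $K$, which gives a relation.

Conversely, given a relation, use each argument together with its negative. The resulting sum vanishes in $\mathbb Z[K^*]$, and Lemma 4 applies at $\lambda=\theta$. ◇

**Proof of Lemma 6:** We use the following form of an observation of J. Robinson [9]. For rationals $R\ne0$ and $S$, the equation
$$2R^2+7S^2=s_1^2+s_2^2+s_3^2\tag{a.2}$$
has a rational solution if and only if $\operatorname{ord}S\ge\operatorname{ord}R$. Every solution has $\operatorname{ord}s_i\ge\operatorname{ord}R$.

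To check this, take $R=1$. If $S=k/l$ with $l$ odd, then $2l^2+7k^2$ is $1$ or $2$ modulo 4, so it is a sum of three squares. If one of $S,s_1,s_2,s_3$ in a solution had negative order, rescaling would give four 2-adic integers, not all even, whose squares sum to $0$ modulo 8. This is impossible.

*The set.* Let $K_0$ be generated by square roots of primes congruent to 1 modulo 8, with degree $d_0\ge J+r+2$. Its embeddings identify $K_0\otimes\mathbb Q_2$ with $\mathbb Q_2^{d_0}$. For $\zeta_0\in K_0$ of trace zero, the numbers
$$n_j=\operatorname{Nm}_{K_0/\mathbb Q}(\zeta_0-j),\qquad 1\le j<d_0,$$
are nonzero. Put $b=\operatorname{ord}n_{J+r+1}$ and $a_i=\operatorname{ord}n_{J+i}-b$ for $1\le i\le r$. Consider two conditions.

- (C1) The coordinates of $\zeta_0$ in an integral basis have nonnegative order.
- (C2) $\operatorname{ord}n_j=d_0(b+L_j(a))$ for $j\le J$.

Together they amount to finitely many inequalities $\operatorname{ord}S_l\ge\operatorname{ord}R_l$, $l=1,\dots,M$. Here each $R_l$ is a monomial in the $n_j$, possibly 1, and each $S_l$ is a polynomial function of $\zeta_0$.

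Obtain $K$ by adjoining $\sqrt2,\sqrt3$ and further real square roots until $d\ge d_0+3M$. Choose $3M$ elements $\omega_{li}\in O_K$ that are $\mathbb Q$-linearly independent modulo $K_0$. Put $\varepsilon=2\prod_jn_j$. Let $\mathcal X_1$ consist of all
$$\zeta=\zeta_0+\sum_{l=1}^M\sum_{i=1}^3s_{li}\omega_{li},\qquad \zeta_0\in K_0,\quad s_{li}\in\mathbb Q,$$
for which $\zeta_0$ has trace zero and
$$s_{l1}^2+s_{l2}^2+s_{l3}^2=\varepsilon^2(2R_l^2+7S_l^2),\qquad l=1,\dots,M.$$
This is an algebraic set.

*Every point satisfies (4).* For $\zeta\in\mathcal X_1$, the statement about (a.2) gives (C1) and (C2). It also gives $\operatorname{ord}s_{li}\ge\operatorname{ord}(\varepsilon R_l)\ge\operatorname{ord}\varepsilon$. By (C1), all conjugates of $\zeta_0-j$ are 2-adically integral. So every embedding $\sigma:K\to\overline{\mathbb Q}_2$ satisfies
$$\operatorname{ord}\sigma(\zeta_0-j)\le\operatorname{ord}n_j<\operatorname{ord}\varepsilon\le\operatorname{ord}\sigma(\zeta-\zeta_0).$$
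Thus $\zeta\ne j$ and $\operatorname{ord}\sigma(\zeta-j)=\operatorname{ord}\sigma(\zeta_0-j)$. Averaging over $\sigma$ gives $w(\zeta-j)=\operatorname{ord}(n_j)/d_0$, and (C2) yields (4).

*Every $a$ occurs.* Consider the point of $\mathbb Z_2^{d_0}$ whose $j$-th coordinate is $j+2^{t_j}$ for $j<d_0$, and whose coordinates sum to zero. When all $t_j$ are large, $\operatorname{ord}n_j$ at this point equals $t_j$ plus a constant depending only on $j$.

The trace-zero elements of $K_0$ are dense in the trace-zero hyperplane. Hence any vector of sufficiently large integers is $(\operatorname{ord}n_j)_j$ for some trace-zero $\zeta_0$ satisfying (C1). Given $a$, take $b$ large and choose these orders to produce $a$, $b$ and (C2). Solvability of (a.2) supplies the $s_{li}$. ◇

**Proof of Lemma 7:** Let $\mathcal X_2$ be the union of $\{\zeta:\operatorname{Nm}(\zeta+2)=\operatorname{Nm}\zeta\}$ and the six lines $\mathbb Q\pm\sqrt E$, with $E\in\{2,3,6\}$. It is algebraic, has the required symmetry, and omits $0$ and $-2$.

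For (a), we need $\operatorname{ord}((s+2)^2-E)=\operatorname{ord}(s^2-E)$ for rational $s$. If $\operatorname{ord}s<0$, both equal $2\operatorname{ord}s$. Otherwise, the two numbers are congruent and nonzero modulo 4.

For (b), any $\beta\ne1$ of norm one equals $(\zeta+2)/\zeta$ with $\zeta=2/(\beta-1)\in\mathcal X_2$. Since $\alpha^d/\operatorname{Nm}\alpha$ has norm one,
$$\alpha\in U\iff\operatorname{Nm}\alpha\in U.\tag{a.3}$$
The lines now show that $((s+2)^2-E)/(s^2-E)\in U$ for all rational $s$. Also $-1\in U$. Telescoping from $s=1$ or $s=2$ shows that $U$ contains the odd integers
$$s^2-2\ \ (s\text{ odd}),\qquad \frac{s^2-3}{2}\ \ (s\text{ odd}),\qquad \frac{s^2-6}{2}\ \ (s\text{ even}).$$

Let $q$ be an odd prime. One of $2,3,6$ is a square modulo $q$, and it has a square root $s\in[0,q]$ of either prescribed parity. So $U$ contains an odd multiple of $q$ whose absolute value is less than $q^2$. Its other prime factors are smaller than $q$. By induction, $U$ contains every odd prime, and (a.3) gives $\ker w\subset U$. ◇

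**Proof of Lemma 8:** Use the real embeddings $\zeta_\sigma=\sigma(\zeta)$ as coordinates on $K\otimes\mathbb R$. In them, $\chi=\prod_\sigma\zeta_\sigma^n$.

(a) The real span of the translates $\chi(\zeta-r)$, $r\in O_K$, is invariant under differences along an integral basis. On polynomials of bounded degree, a derivative is a polynomial in the corresponding difference operator. The span is therefore invariant under all derivatives, and contains every monomial whose exponents are at most $n$.

In particular, it contains $\Psi_i$. The coefficients can be taken rational, because $\Psi_i$ and the translates are rational polynomial functions. Clear denominators. Since $nd>n$, comparing terms of degree $nd$ gives $\sum_lc_l=0$.

(b) Take an integral primitive element $\theta$. For each exponent vector $(n_\sigma)\ne(n,\dots,n)$ of total degree at most $nd$, the polynomials $\prod_\sigma(c+\sigma\theta)^{n_\sigma}$ and $\prod_\sigma(c+\sigma\theta)^n$ in $c$ are different. Choose an integer $c$ at which all these finitely many pairs differ, and put $\gamma=c+\theta$.

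By composing with linear functionals, we may assume that $f$ is rational-valued. The first identity is Fréchet's equation. On any lattice between $O_K$ and $\mathcal O$, Newton interpolation along a basis shows that $f$ is a polynomial. These polynomials agree on $O_K$, so $f$ is one polynomial on all of $\mathcal O$.

Fréchet's equation then holds identically, so all directional derivatives of order $\nu$ vanish and $\deg f\le nd$. Substituting $\gamma\zeta$ for $\zeta$ multiplies $\prod_\sigma\zeta_\sigma^{n_\sigma}$ by $\prod_\sigma\sigma(\gamma)^{n_\sigma}$. By the choice of $\gamma$, the second identity leaves only the monomial $\chi$. ◇

**Proof of Theorem 2:** Every scheme in (6) has coefficient sum zero and is a multiple of $[3]-9$. Since $(3\ell)^2-9\ell^2=0$, it is neutral. Expand the schemes without merging terms, so that their integer coefficients do not depend on $a_0$. Lemma 5 gives properties 1–3. It remains to show that a relation exists exactly when $a_0\in\mathcal H$.

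*Part A. If $a_0\notin\mathcal H$, there is no relation.*

Suppose that there is one. Extend $\chi$ to a ring homomorphism $\mathcal A\to\mathbb Q$. Then $\chi(k_1)>0$ and $\chi(k_2)=0$. All values of $h_1,\dots,h_5$ are mapped to zero, where for $h_5$ we use $\deg\chi<\nu$. By Lemma 8(a),
$$\chi(P_i(\xi,\eta))=\chi(\eta)\Psi_i(\xi/\eta)\ge0\quad(\eta\ne0),\qquad P_i(\xi,0)=0.$$
So every occurrence of $h_7$ in the relation has $\eta=0$ or $\xi/\eta\in\mathcal X_1$. The same holds for $h_6$ with $\mathcal X_2$.

For real $X>1$, apply the ring homomorphism $\rho_X:[\alpha]\mapsto X^{w(\alpha)}$. It sends $T$ to $X$, $k_1$ to zero, and $k_2$ to $C=8(3^{nd}-1)>0$. As $X\to1^+$, the terms of the relation behave as follows.

- A value of $h_1$ gives $C(X-1)^\mu(c+o(1))$, with $c\in\{1,3,4\}$.
- A value of $h_2$ gives $C(X-1)^{\mu+1}X^{w(\xi)}$.
- In $h_3,\dots,h_6$, only the term containing $e$ survives, and it is positive. For $h_6$, this uses Lemma 7(a).
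- By (4) and (5), a value of $h_7$ gives $C(X-1)^\mu\big(2F(a_0,a)^2-1+o(1)\big)$ for some $a\in\mathbb Z^r$. When $\eta=0$, this holds with $a=0$.

Since $F(a_0,a)$ is a nonzero integer, all of these finitely many terms are positive for $X$ close to 1. Their sum cannot vanish.

*Part B. If $a_0\in\mathcal H$, there is a relation.*

Suppose that there is none. We construct an order in which all values of the schemes at nonzero arguments are positive, and then exhibit a negative value of $h_7$.

*Step 1: an invariant order.* This is an argument of Artin–Schreier type. Let $\mathcal A_+$ consist of the nonzero elements with nonnegative coefficients. Consider subsets of $\mathcal A\setminus\{0\}$ that are closed under addition and under multiplication by $\mathcal A_+$. The nonempty positive rational combinations of values at nonzero arguments form such a set. Indeed, multiplication by $[\alpha]$ rescales an argument, and there is no relation. Extend this set to a maximal one, $\mathcal C$.

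If $f\ne0$ and $f\notin\mathcal C$, maximality implies that $\mathcal C\cup\mathcal A_+f\cup(\mathcal C+\mathcal A_+f)$ contains zero. Since $\mathcal A$ is a domain, $-qf\in\mathcal C$ for some $q\in\mathcal A_+$. If also $-f\notin\mathcal C$, then $q'f\in\mathcal C$ for some $q'\in\mathcal A_+$. This would give $0=q'(-qf)+q(q'f)\in\mathcal C$.

Thus $\mathcal C$ is the positive cone of a total order on the rational vector space $\mathcal A$, preserved by multiplication by each $[\alpha]$, $\alpha\ne0$. Inequalities and absolute values in $\mathcal A$ now refer to this order.

*Step 2: $e$ is infinitesimal relative to $g$.* We have $g=h_1(1,0)>0$ and $2e=h_3(1)+h_4(1)>0$. Define
$$\langle\alpha\rangle=\inf\{c\in\mathbb Q_{>0}:[\alpha]g\le cg\}\in[0,\infty].$$
Invariance of the order gives $\langle\alpha\beta\rangle=\langle\alpha\rangle\langle\beta\rangle$ when both factors are finite. Positivity of $h_1$ gives
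$$\langle\alpha+\beta\rangle\le2\langle\alpha\rangle+2\langle\beta\rangle.\tag{a.4}$$
Hence $\mathcal O=\{\alpha:\langle\alpha\rangle<\infty\}$ is a ring. For $\alpha\ne0$, either $[\alpha]g\le g$ or $[1/\alpha]g\le g$. So $\mathcal O$ is a valuation ring of $K$. It is therefore integrally closed and contains $O_K$.

From $e>0$ we get $\langle2\rangle\ge1$ and $1/2\in\mathcal O$. From $h_2(1)>0$ we get $\langle3\rangle\le\langle2\rangle$. As in Ostrowski's theorem, write $2^k$ in base 3, using $M\le1+k\log_32$ digits. Applying (a.4) along a balanced binary tree gives
$$\langle2\rangle^k\le2M^2\langle2\rangle^M.$$
Taking $k$-th roots and letting $k\to\infty$ yields $\langle2\rangle=1$. Consequently, $e$ lies in the subspace
$$\mathcal I=\{f\in\mathcal A:|f|\le cg\text{ for every }c\in\mathbb Q_{>0}\}.$$
This subspace contains every element lying between two of its elements. It is stable under multiplication by $[\alpha]$ for $\alpha\in\mathcal O$.

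*Step 3: removing the terms $k_1P_i$.* Let $\xi,\eta\in\mathcal O$, not both zero. Because $\nu$ is odd, replacing $(\xi,\eta)$ by $(\xi+\nu\eta,-\eta)$ changes the sign of the first term of $h_5$. Both values of $h_5$ are positive, and their other terms lie in $\mathcal I$. So the first term lies in $\mathcal I$.

In the same way, $h_3$ and $h_4$ give $k_1([\gamma]-\chi(\gamma))[\xi]\in\mathcal I$. Lemma 8(b), applied to $\xi\mapsto k_1[\xi]\bmod\mathcal I$, shows that $k_1[\xi]\equiv\chi(\xi)k_1$ on $\mathcal O$. Hence
$$k_1P_i(\xi,\eta)\in\mathcal I\quad\text{if }\xi,\eta\in\mathcal O,\ \eta\ne0,\ \xi/\eta\in\mathcal X_i.\tag{a.5}$$

*Step 4: only the value of $w$ matters.* Put
$$U=\{\beta\in K^*:k_2([\beta]-1)\in\mathcal I\}.$$
For $\beta\in U$, multiplication by $(T-1)^\mu$ gives $[\beta]g-g\in\mathcal I$. Thus $g/2\le[\beta]g\le2g$, and $\beta^{\pm1}\in\mathcal O$. The identities
$$[\beta\beta']-1=[\beta]([\beta']-1)+([\beta]-1),\qquad [\beta^{-1}]-1=-[\beta^{-1}]([\beta]-1)$$
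then show that $U$ is a group. For any $\beta\in K^*$ and $k\ge1$,
$$|k_2([\beta^k]-1)|=(1+[\beta]+\dots+[\beta]^{k-1})\,|k_2([\beta]-1)|\ge|k_2([\beta]-1)|.$$
So $\beta^k\in U$ implies $\beta\in U$.

Let $\zeta\in\mathcal X_2$ and $\beta=(\zeta+2)/\zeta$. Replacing $\zeta$ by $-\zeta-2$ inverts $\beta$, so in proving $\beta\in U$ we may assume $\beta\in\mathcal O$. Evaluate $h_6$ at
$$\big(1,\tfrac{\beta-1}2\big)\qquad\text{and}\qquad\big(-\beta,\tfrac{\beta-1}2\big).$$
These arguments lie in $\mathcal O^2$, and their ratios are $\zeta$ and $-\zeta-2$. By (a.5), the two values are congruent to $k_2([\beta]-1)$ and its negative modulo $\mathcal I$. Both are positive, so $\beta\in U$.

Lemma 7(b) now gives $\ker w\subset U\subset\mathcal O$. For any $\alpha\in K^*$, the element $\alpha^d$ is an integer power of 2 times an element of $\ker w$. It lies in $\mathcal O$, and hence so does $\alpha$. Therefore $\mathcal O=K$, $\mathcal I$ is an ideal of $\mathcal A$, and
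$$k_2[\alpha]\equiv k_2T^{w(\alpha)}\pmod{\mathcal I}\qquad\text{whenever }w(\alpha)\in\mathbb Z.\tag{a.6}$$

*Step 5: a negative value.* Choose $a$ with $F(a_0,a)=0$, and take $\zeta\in\mathcal X_1$ and $b$ satisfying (4). Equations (a.5), (a.6) and (5), together with $e\in\mathcal I$, give
$$T^{-b}h_7(\zeta,1)\equiv k_2\sum_jc_jT^{b_j+L_j(a)}\equiv-g\pmod{\mathcal I}.$$
Thus $h_7(\zeta,1)<0$, contradicting Step 1. ◇

**Proof of Theorem 3:** By duality and Lemma 1, a network is uncontrollable exactly when its transposed subsystems have hidden vectors at a common $\lambda$, not all zero, with $\bar v=\Phi^T\bar z$.

The matrix $\Pi=\Phi\Theta^{-2}\Phi^T$ is an orthogonal projector. If $\bar v=\Phi^T\bar z$, semidefiniteness gives
$$\|\Pi\bar z\|=\|\Theta^{-1}\bar v\|\ge\|\bar z\|.$$
Hence $\bar z=\Pi\bar z=\Phi\Theta^{-2}\bar v$. Conversely, multiplying $\bar z=\Phi\Theta^{-2}\bar v$ by $\Phi^T$ gives $\bar v=\Phi^T\bar z$.

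The wiring equation is therefore that of Lemma 1, with $(\bar z,\Theta^{-2}\bar v)$ in place of $(v,z)$. The proofs of Lemma 4 and Theorem 1 apply to these signals, which settles $\bar p\le1$.

For $\bar p=2$, transpose the types of Theorem 2. Their admissible connection matrices are the permutation matrices, and these are closed under transposition. ◇
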